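\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{de}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{conj}{Conjecture}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kc}{\kappa_{\mathrm{cyl}}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\fin}{\begin{flushright}$\Box$\end{flushright}}

\title{Sharp Radial Correlation Inequalities in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The correlation constant of a probability measure $\mu_n$ on $\R^n$ is the infimum of $\mu_n(K\cap L)/(\mu_n(K)\mu_n(L))$ over symmetric convex sets. For radial measures in the plane it can be computed on strips. We compute it exactly, for all sufficiently large $n$, when the density is a non-increasing log-concave function of $|x|^2$ and an explicit parameter measuring its distance from the Gaussian is at least $n^{-1/100}$. The infimum is approached by two thin orthogonal cylinders whose axes have dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For the $n$-dimensional marginals of the sphere $\mathbb S^{N-1}$, with $n$ large and $N\geq n+2$ arbitrary, we remove the distance condition. This gives a sharp spherical correlation inequality, which runs from the uniform measure on the ball to the Gaussian correlation inequality.
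\end{abstract}

\section{Introduction}

Let $\mu_n=g(|x|)dx$ be a radial probability measure on $\R^n$. Throughout, a \emph{symmetric convex set} is a closed convex set $K=-K$ with non-empty interior, bounded or not. The \emph{correlation constant} of $\mu_n$ is
\[
\kappa(\mu_n)=\inf_{K,L}\frac{\mu_n(K\cap L)}{\mu_n(K)\mu_n(L)},
\]
where $K$ and $L$ run over these sets. The measure has the correlation property when $\kappa(\mu_n)=1$.

\medskip
\emph{Question}:

What is the value of $\kappa(\mu_n)$, and which pairs of sets approach it?
\medskip

For the Gaussian measure $\kappa=1$. This was proved by Pitt \cite{pitt} in the plane and by Royen \cite{roy} in every dimension. Other measures with the correlation property were studied by Lewis and Pritchard \cite{lp}, and Memarian \cite{mem} asked which radial measures have it. Eskenazis, Nayar and Tkocz \cite{ent} deduced from Royen's theorem that Gaussian scale mixtures do. In the plane the Question has a complete answer: Figalli, Maggi and Pratelli \cite{fmp} showed that it is enough to take the infimum over strips. For $n\geq3$ we know of no earlier computation of a value of $\kappa$ strictly between $0$ and $1$, even for the uniform measure on the ball.

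The natural substitutes for strips are cylinders. Set
\[
Z_k=\frac1{g(0)}\int_{\R^k}g(|x|)\,dx,\qquad Z_0=1 .
\]
For the densities considered below, the ratio of the pair $K=\R^k\times\varepsilon B^{n-k}$, $L=\varepsilon B^k\times\R^{n-k}$ tends to $Z_n/(Z_kZ_{n-k})$ as $\varepsilon\to0$. Hence
\begin{equation}\label{upper}
\kappa(\mu_n)\leq\kc(\mu_n):=\frac{Z_n}{Z_{\lfloor n/2\rfloor}Z_{\lceil n/2\rceil}} .
\end{equation}

\begin{de}[Admissible Measures]
The measure $\mu_n$ is admissible if $g:[0,\infty)\to[0,\infty)$ is non-increasing and upper semicontinuous, and $t\mapsto g(\sqrt t)$ is log-concave. In this case let $r_*$ be the maximum point of $r^{n/2}g(r)$, and put
\[
\theta=1+\frac4n\log\frac{g(r_*)}{g(0)} .
\]
\end{de}

We shall see that $0\le\theta\le1$. The Gaussian measure has $\theta=0$, the density $e^{-|x|^p}$ with $p\geq2$ has $\theta=1-2/p$, and the uniform measure on a ball has $\theta=1$. Our main theorem says that (\ref{upper}) is an equality as soon as $n$ is large and $\theta$ is not too small.

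\begin{theo}\label{main}
There is an absolute constant $n_0$ such that every admissible measure on $\R^n$ with $n\geq n_0$ and $\theta\geq n^{-1/100}$ satisfies
\[
\kappa(\mu_n)=\kc(\mu_n).
\]
More precisely, for all symmetric convex sets $K$ and $L$,
\[
\frac{\mu_n(K\cap L)}{\mu_n(K)\mu_n(L)}\geq\kc(\mu_n)\,\exp\Big(\min\Big\{\frac1n,\ \frac{\theta n\,m}{16r_*^2}\Big\}\Big),
\]
where $m$ is the mean of $|x|^2$ over $K\cap L$ for the Lebesgue measure ($m=\infty$ if $K\cap L$ is unbounded).
\end{theo}

For the marginals of the sphere no condition on $\theta$ is needed.

\begin{theo}\label{sphere}
There is an absolute constant $n_0$ such that, for $n\geq n_0$ and every real $\alpha\geq0$, the probability measure with density proportional to $(1-|x|^2)^\alpha$ on the unit ball $B^n$ satisfies $\kappa=\kc$.

In particular, let $n\geq n_0$ and $N\geq n+2$, and let $U$ consist of the first $n$ coordinates of a uniform point of $\mathbb S^{N-1}$. Put $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$. Then all symmetric convex sets $K,L\subset\R^n$ satisfy
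\[
\Prob(U\in K\cap L)\geq
\frac{\Gamma(\frac{N-k}2)\,\Gamma(\frac{N-l}2)}{\Gamma(\frac N2)\,\Gamma(\frac{N-n}2)}\;\Prob(U\in K)\,\Prob(U\in L),
\]
and the constant is the best possible.
\end{theo}

Letting $N\to\infty$ after rescaling gives back the Gaussian correlation inequality. This is not a new proof of it, since we use Royen's theorem. At the other end, $N=n+2$ gives the sharp volume inequality
\begin{equation}\label{ball}
|K|\,|L|\leq|B^{\lfloor n/2\rfloor}|\,|B^{\lceil n/2\rceil}|\,|K\cap L|
\end{equation}
for symmetric convex sets $K,L\subset B^n$, $n\geq n_0$. We have not computed $n_0$, and we do not settle the Question for general radial measures.

The approach proposed in \cite{mem} is a reduction to the plane with the weight $|y|^{n-2}g(r)$, which is the weight belonging to the splitting $\R\times\R^{n-1}$. We do not use that reduction. For the ball, thin cylinders in that splitting give a ratio of order $n^{-1/2}$, whereas the correlation constant has order $\sqrt n\,2^{-n/2}$.

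Section 2 credits the ideas we borrow and Section 3 outlines the argument. Section 4 finds the axes of the cylinders, and Section 5 bounds the measure of a convex set in terms of a given axis. Theorems \ref{main} and \ref{sphere} are proved in Sections 6 and 7. Section 8 contains examples and open problems.

\section{Acknowledgement}

Bounding $|K\cap(z+L)|$ by $|K\cap L|$ under an integral is a classical device, associated with Rogers and Shephard. Schechtman, Schlumprecht and Zinn \cite{ssz} applied it to Gaussian correlation; see \cite{mnt} for its history. Covariance matrices are used to identify the equality cases of Gaussian correlation inequalities by Nakamura and Tsuji \cite{nt} and by Al-Ghattas and Gamarnik \cite{ag}. A lower bound for the Gaussian correlation deficit in terms of second moments appears in the work of De, Nadimpalli and Servedio \cite{dns}. Section 4 is in the same spirit, with a different deficit.

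\section{Idea of the Proof of Theorem \ref{main}}

An admissible density lies below a Gaussian function which touches it at the radius $r_*$. Royen's theorem then gives $\kappa\geq c\,\kc/n$. The task is to remove the factor $c/n$ altogether.

To do so we attach to the pair $(K,L)$ a deficit $\delta(\lambda)\geq0$ at every Gaussian scale $\lambda$. It tends to zero for thin orthogonal cylinders. Conversely, it bounds the mean square distances of $K$ and $L$ from two subspaces whose dimensions add up to $n$, and this bound has the sharp leading constant.

Once a subspace is chosen, the measure of $K$ can only grow if we move the mass towards the origin along that subspace. This step loses nothing on a cylinder. A first use of it shows that a nearly extremal pair has a small deficit. A second use, at a much finer scale $\Lambda$ chosen from the pair, gives the exact constant. With $\varepsilon=\delta(\Lambda)/\Lambda$, the product of the two measures falls short of its value for thin cylinders by a factor of about $e^{-\varepsilon}$, while the measure of the intersection loses at most a factor of about $e^{-(1-\theta)\varepsilon}$.

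\subsection{Condensed Scheme of Proof}

\begin{itemize}
\item Corollary \ref{fine} provides the fine scale and the two subspaces for a pair with small deficit.
\item Corollary \ref{pair} bounds the product of the measures of $K$ and $L$, given the subspaces.
\item Lemma \ref{near} shows that a nearly extremal pair has small deficit.
\end{itemize}

\subsection{Conventions and Quoted Results}

The letters $c,C$ denote positive absolute constants which may change from line to line, and $n$ is always larger than a suitable absolute constant. We write
\[
P=K\cap L,\qquad G_\lambda(K)=\int_Ke^{-\lambda|x|^2}dx,\qquad\theta_0=n^{-1/100},\qquad\eta=n^{-1/3},
\]
and $m$ for the Lebesgue mean of $|x|^2$ over $P$. Besides the theorems of Brunn--Minkowski and Pr\'ekopa, we use the following results.

\begin{itemize}
\item[(F1)] (Royen \cite{roy}, integrated over level sets.) If $f_1,f_2\geq0$ are even and have convex superlevel sets, then
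\[
\int f_1e^{-\lambda|x|^2}\int f_2e^{-\lambda|x|^2}\leq(\pi/\lambda)^{n/2}\int f_1f_2e^{-\lambda|x|^2}.
\]
\item[(F2)] (Cordero-Erausquin and Rotem \cite[Theorem 1]{cr}, for the ball.) For a symmetric convex set $P$, the function $s\mapsto\log|P\cap e^sB^n|$ is concave.
\item[(F3)] (Borell's lemma \cite{bo74}.) Let $\xi$ be the square of a seminorm of a log-concave random vector. Then $\E\xi^j\leq C_0(\E\xi)^j$ for $j=2,3$, and $\Prob(\xi>u\,\E\xi)\leq2e^{-c\sqrt u}$ for $u>0$. Here $C_0$ is absolute.
\item[(F4)] (Brascamp and Lieb \cite{bl}.) If $K$ is convex, the probability density proportional to $\mathbf 1_Ke^{-\lambda|x|^2}$ has covariance matrix at most $\mathrm{Id}/(2\lambda)$.
\item[(F5)] (Borell \cite{bo73}.) If $\phi$ is log-concave and integrable on $[0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty t^{p-1}\phi(t)dt$ is log-concave on $(0,\infty)$.
\end{itemize}

\section{Splitting a Pair of Symmetric Convex Sets}

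The radial measure plays no part in this section.

\begin{de}[Deficit]
Let $K,L$ be symmetric convex sets with $P$ bounded. Their deficit at the scale $\lambda>0$ is
\[
\delta(\lambda)=\log\frac{(\pi/\lambda)^{n/2}\,|P|}{G_\lambda(K)\,G_\lambda(L)} .
\]
\end{de}

Let $X$ and $Y$ be independent, with densities proportional to $\mathbf 1_Ke^{-\lambda|x|^2}$ and $\mathbf 1_Le^{-\lambda|x|^2}$. Put $S=2\lambda\,\E XX^{\top}$ and $T=2\lambda\,\E YY^{\top}$. By (F4), $0<S,T\leq\mathrm{Id}$.

\begin{lem}\label{def}
The deficit $\delta=\delta(\lambda)$ is positive, and
\begin{equation}\label{two}
\tr(ST)\leq2\delta+\delta^2,\qquad\tr\big(S+T-\mathrm{Id}-\log(S+T)\big)\leq2\delta .
\end{equation}
Moreover, the function $\lambda\mapsto\dfrac{\delta(\lambda)}{\lambda(2+\delta(\lambda))}$ is non-increasing.
\end{lem}

\emph{Proof of Lemma \ref{def}}:

The set $P$ contains the Minkowski average of $K\cap(z-L)$ and its reflection in the origin, so $|K\cap(z-L)|\leq|P|$. Therefore $\int_K\int_L\Psi(x+y)\,dy\,dx\leq|P|\int\Psi$ for every $\Psi\geq0$. For a positive definite matrix $M$ and $\Psi(z)=e^{-\lambda Mz\cdot z}$, this reads
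\begin{equation}\label{psi}
\E\exp\big(\lambda|X|^2+\lambda|Y|^2-\lambda M(X+Y)\cdot(X+Y)\big)\leq e^{\delta}(\det M)^{-1/2}.
\end{equation}
Take $M=\mathrm{Id}$. By symmetry the left side is $\E\cosh(2\lambda X\cdot Y)$. The function $\cosh\sqrt u$ is convex and $\E(2\lambda X\cdot Y)^2=\tr(ST)$, so $\cosh\sqrt{\tr(ST)}\leq e^\delta$. Thus $\delta>0$. Integrating $\tanh u\geq u/\sqrt{1+u^2}$ gives $\log\cosh u\geq\sqrt{1+u^2}-1$, and the first inequality in (\ref{two}) follows. The second comes from Jensen's inequality in (\ref{psi}) with $M=(S+T)^{-1}$.

Finally, since $\tr((\mathrm{Id}-S)(\mathrm{Id}-T))\geq0$,
\[
2\lambda\delta'(\lambda)=\tr S+\tr T-n\leq\tr(ST)\leq\delta(2+\delta).
\]
This is the stated monotonicity.
\fin

\begin{lem}\label{split}
There are linear subspaces $E,F$ with $\dim E+\dim F=n$ such that
\[
H:=\lambda\,\E\dist(X,E)^2+\lambda\,\E\dist(Y,F)^2\leq\delta+C(\delta^{3/2}+\delta^2).
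\]
\end{lem}

\emph{Proof of Lemma \ref{split}}:

Let $a_1\geq\dots\geq a_n$ be the eigenvalues of $S$ and $b_1\leq\dots\leq b_n$ those of $T$. The rearrangement inequality for traces gives $\sum a_ib_i\leq\tr(ST)$. Let $k$ be the number of indices with $a_i>b_i$. Let $E$ be spanned by the first $k$ eigenvectors of $S$, and $F$ by the last $n-k$ eigenvectors of $T$. Then
\[
2H=\sum_i\min(a_i,b_i)=\sum_i\frac{a_ib_i}{\max(a_i,b_i)} .
\]
For $i\leq j$, the span of the eigenvectors of $S$ of index at least $i$ meets the span of the eigenvectors of $T$ of index at most $j$ in dimension at least $j-i+1$. Hence $S+T$ has at least $j-i+1$ eigenvalues not exceeding $a_i+b_j$.

Suppose $\delta\leq1/64$. By (\ref{two}), all eigenvalues of $S+T$ are at least $1-2\sqrt\delta$, so $a_i+b_i\geq1-2\sqrt\delta$. Also $\min(a_i,b_i)\leq\sqrt{\tr(ST)}\leq2\sqrt\delta$. Thus $\max(a_i,b_i)\geq1-4\sqrt\delta$, and $2H\leq(2\delta+\delta^2)/(1-4\sqrt\delta)$, as required.

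Suppose $\delta>1/64$. The indices with $\max(a_i,b_i)<1/4$ form an interval. If there are $q$ of them, then $S+T$ has at least $q$ eigenvalues below $1/2$, and (\ref{two}) gives $q\leq11\delta$. Hence $2H\leq4\tr(ST)+q/4\leq C\delta^2$.
\fin

\begin{lem}\label{tilt}
Let $X$ have density proportional to $\mathbf 1_Ke^{-\lambda|x|^2}$, where $K$ is any symmetric convex set. For a subspace $E$, put $\xi=\lambda\dist(X,E)^2$ and $d=\E\xi$. If $0\leq s\leq1$ and $2C_0sd\leq1$, then
\[
\frac{\E\,\xi e^{s\xi}}{\E\, e^{s\xi}}\leq2d,\qquad\log\E\, e^{s\xi}\leq sd+C_0s^2d^2 .
\]
\end{lem}

\emph{Proof of Lemma \ref{tilt}}:

Let $d(s)$ denote the first quotient, which is the derivative of $\log\E e^{s\xi}$. For $s<1$ the law of $X$ weighted by $e^{s\xi}$ is still log-concave, so (F3) gives $d'(s)\leq C_0d(s)^2$. Hence $d(s)\leq d/(1-C_0sd)\leq d+2C_0sd^2$. Integrate this, and treat $s=1$ by monotone convergence.
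\fin

For a subspace $E$ of dimension $k$, write $x=(x',x'')\in E\times E^\perp$. Given $\Lambda>1$ and $\beta\in[0,1]$, we put
\[
I_\beta(K,E)=\Lambda^{k/2}\int_Ke^{-\Lambda|x'|^2-\beta|x''|^2}dx .
\]

\begin{cor}\label{fine}
There is an absolute constant $c_0>0$ with the following property. Suppose that $P$ is bounded and $\delta(1+\eta)\leq c_0$. Then there are $\Lambda\geq2$ with $\Lambda^{-5}\leq2\delta(1+\eta)$, and subspaces $E,F$ with $\dim E+\dim F=n$, such that
\begin{align}
I_\beta(K,E)\,I_\beta(L,F)&\leq\pi^{n/2}|P|\exp(-\beta\Lambda^{-5}+C\Lambda^{-6})\qquad(0\leq\beta\leq1),\label{fineI}\\
m&\leq\Lambda^{-5}+C\Lambda^{-9}.\label{finem}
\end{align}
\end{cor}

\emph{Proof of Corollary \ref{fine}}:

Since $G_\lambda\leq(\pi/\lambda)^{n/2}$, the deficit tends to infinity with $\lambda$. So there is $\Lambda>1+\eta$ with $\delta(\Lambda)=\Lambda^{-4}$. The monotonicity in Lemma \ref{def} gives $\Lambda^{-5}\leq2\delta(1+\eta)$, so $\Lambda$ is large if $c_0$ is small. Take $E$ and $F$ from Lemma \ref{split} at the scale $\Lambda$; then $H\leq\Lambda^{-4}+C\Lambda^{-6}$. Lemma \ref{tilt} with $s=1-\beta/\Lambda$ gives
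\[
I_\beta(K,E)I_\beta(L,F)\leq\Lambda^{n/2}G_\Lambda(K)G_\Lambda(L)\,e^{sH+C_0H^2}=\pi^{n/2}|P|\,e^{-\Lambda^{-4}+sH+C_0H^2},
\]
which proves (\ref{fineI}).

Let $\xi=\Lambda|V|^2$, where $V$ is uniform on $P$. By (F1), $\E e^{-\xi}\geq e^{-\delta(\Lambda)}$. Using the Cauchy--Schwarz inequality and (F3),
\[
\Lambda^{-4}\geq\E(1-e^{-\xi})\geq\E\frac{\xi}{1+\xi}\geq\frac{(\E\xi)^2}{\E\xi+\E\xi^2}\geq\frac{\Lambda m}{1+C_0\Lambda m}.
\]
This proves (\ref{finem}).
\fin

\section{Comparison with Anisotropic Gaussian Measures}

\subsection{Normalisation}

Let $\mu_n$ be admissible. After a dilation we may assume that $r_*^2=n/4$. Put
\[
\phi(t)=\frac{g(\sqrt t)}{g(0)},\qquad\mu=\phi(|x|^2)dx,\qquad A=e^{\theta n/4},\qquad h(t)=\frac{\phi(t)e^t}{A}.
\]
Since $t^{n/4}\phi(t)$ is maximal at $n/4$, the number $-1$ is a supergradient of the concave function $\log\phi$ at that point. Thus $h$ is log-concave with maximum $h(n/4)=1$. In particular $0\leq\theta\leq1$. Concavity between $0$ and $n/4$ gives
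\begin{equation}\label{chord}
\phi(t)\geq e^{-(1-\theta)t}\qquad(0\leq t\leq n/4).
\end{equation}

Let $Q_k$ have the gamma distribution of shape $k/2$, that is, the law of $|x|^2$ under $\pi^{-k/2}e^{-|x|^2}dx$ on $\R^k$, and let $Q_0=0$. Chernoff's bound gives
\begin{equation}\label{chern}
\Prob\Big(Q_k>\frac k2(1+y)\Big)\leq\exp\Big(-\frac{ky^2}{4(1+y)}\Big)\qquad(y>0).
\end{equation}
Put $z_k=\E h(Q_k)\leq1$, so that $Z_k=A\pi^{k/2}z_k$. By (F5) the sequence $z_k$ is log-concave. Hence
\[
z_*:=z_{\lfloor n/2\rfloor}z_{\lceil n/2\rceil}=\max_kz_kz_{n-k}.
\]
Integrating only over the ball of radius $r_*$ gives $z_k\geq(n/4)^{k/2}e^{-n/4}/\Gamma(1+k/2)$. By Stirling's formula,
\begin{equation}\label{zstar}
z_*\geq c/n .
\end{equation}
Finally, set $Z_*=A^2\pi^{n/2}z_*$. Then
\begin{equation}\label{ratio}
\frac{\mu_n(P)}{\mu_n(K)\mu_n(L)}=\kc(\mu_n)\,\frac{Z_*\,\mu(P)}{\mu(K)\mu(L)} .
\end{equation}

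\subsection{Contraction Along a Subspace}

\begin{lem}\label{one}
Let $f:[0,\infty)\to[0,1]$ be such that $f(t)e^{-t}$ is non-increasing. Let $E$ be a subspace of dimension $k\geq1$. Suppose that $z>0$ and $\beta\in[0,1]$ satisfy
\[
\E f(Q_k+v)\leq z\,e^{(1-\beta)v}\qquad(v\geq0).
\]
Then for every symmetric convex set $K$, every $\Lambda>1$ and every $u>0$,
\begin{equation}\label{outer}
\int_{K\cap\{\Lambda|x'|^2>u\}}f(|x|^2)e^{-|x|^2}dx\leq\frac{z\,I_\beta(K,E)}{\Prob(Q_k\leq u)} .
\end{equation}
Moreover, with $\ell=\log\Lambda$ and $\tau=\exp\big(-\frac{k\ell^2}{64(1+\ell)}\big)$,
\begin{equation}\label{whole}
\int_Kf(|x|^2)e^{-|x|^2}dx\leq\Big(\frac z{1-\tau}+\tau\Big)I_\beta(K,E).
\end{equation}
\end{lem}

\emph{Proof of Lemma \ref{one}}:

For $s\geq0$ and $y\in E$, let
\[
J_s(y)=\int_{E^\perp}\mathbf 1_K(y,x'')\,f(s+|x''|^2)\,e^{-s-|x''|^2}dx''.
\]
The weight is a mixture of indicators of centred balls $B\subset E^\perp$. By Brunn--Minkowski, the volume of the section of $K\cap(E\times B)$ over $y$ is an even log-concave function of $y$. So $J_s$ is non-increasing on every ray from the origin.

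Let $\nu$ be the probability measure on $\{y\in E:\Lambda|y|^2\leq u\}$ with density proportional to $e^{-\Lambda|y|^2}$. If $\Lambda s>u$, the mean of $J_s$ on the sphere $|y|^2=s$ is therefore at most $\int J_s\,d\nu$. Consequently the left side of (\ref{outer}) is at most
\[
\int_E\int J_{|x'|^2}(y)\,d\nu(y)\,dx'=\pi^{k/2}\iint\mathbf 1_K(y,x'')\,e^{-|x''|^2}\,\E f(Q_k+|x''|^2)\,dx''\,d\nu(y).
\]
The density of $\nu$ is at most $(\Lambda/\pi)^{k/2}e^{-\Lambda|y|^2}/\Prob(Q_k\leq u)$, and (\ref{outer}) follows.

Now take $u=\frac k2(1+\ell/4)$, so that $\Prob(Q_k>u)\leq\tau$ by (\ref{chern}). Since $f\leq1$, the part of $K$ where $\Lambda|x'|^2\leq u$ contributes at most $\Lambda^{-k/2}e^{u(1-1/\Lambda)}I_\beta(K,E)$. Using $1-e^{-\ell}\leq\ell/(1+\ell/2)$, we get
\[
-\frac{k\ell}2+u\Big(1-\frac1\Lambda\Big)\leq-\frac{k\ell^2}{8+4\ell}\leq\log\tau .
\]
This proves (\ref{whole}).
\fin

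\begin{cor}\label{pair}
Suppose that $\theta\geq\theta_0$ and $\Lambda\geq1+\eta$, and let $\dim E=k$ and $\dim F=n-k$. Then at least one of the following holds:
\begin{align}
\mu(K)\mu(L)&\leq6e^{-n^{1/4}}A^2\,I_0(K,E)\,I_0(L,F),\label{alt1}\\
\mu(K)\mu(L)&\leq(1+n^{-1}\Lambda^{-10})\,z_kz_{n-k}\,A^2\,I_{1-\eta}(K,E)\,I_{1-\eta}(L,F).\label{alt2}
\end{align}
\end{cor}

\emph{Proof of Corollary \ref{pair}}:

Put $\varepsilon=e^{-n^{1/4}}$. Since $I_{1-\eta}\leq I_0$, it is enough to prove the following two statements and apply them to both sets:
\begin{itemize}
\item[(i)] if $z_k\leq\varepsilon$, then $\mu(K)\leq3\varepsilon A\,I_0(K,E)$;
\item[(ii)] if $z_k>\varepsilon$, then $\mu(K)\leq(1+3\varepsilon\Lambda^{-10})\,z_kA\,I_{1-\eta}(K,E)$.
\end{itemize}
As $\phi$ is non-increasing, Lemma \ref{one} applies with $f=h$, $z=z_k$ and $\beta=0$ whenever $k\geq1$.

Suppose first that $k<\theta n/8$. Then $z_k\leq\E\sqrt{h(Q_k)}\leq A^{-1/2}2^{k/2}\leq\varepsilon$, so we are in case (i). The part of $K$ where $\Lambda|x'|^2>k$ has measure at most $2z_kAI_0$, by (\ref{outer}) and Markov's inequality (it is empty if $k=0$). Since $\phi\leq1$, the rest has measure at most $e^kI_0\leq e^{-\theta n/8}AI_0$. This proves (i) for these $k$.

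Suppose now that $k\geq\theta n/8$. Since $\ell\geq\eta/2$, we have $\tau\leq e^{-c\theta n\eta\ell}\leq\varepsilon^2\Lambda^{-10}$, and (\ref{whole}) proves (i). For (ii) it remains to check that $\beta=1-\eta$ is allowed in Lemma \ref{one}. The function
\[
v\mapsto e^{-v}\,\E h(Q_k+v)=\frac1{\Gamma(k/2)}\int(t-v)_+^{k/2-1}h(t)e^{-t}dt
\]
is log-concave by Pr\'ekopa's theorem, so we need only bound its logarithmic derivative at $0$. By (\ref{chern}), $\Prob(Q_k>\frac k2(1+\frac\eta2))\leq\varepsilon^2\leq\varepsilon z_k$. That derivative is therefore
\[
-\Big(\frac k2-1\Big)\frac{\E[h(Q_k)/Q_k]}{z_k}\leq-\frac{(1-2/k)(1-\varepsilon)}{1+\eta/2}\leq-(1-\eta).
\]
\fin

\section{Proof of Theorem \ref{main}}

We begin with two estimates which hold for every value of $\theta$. Write $v(t)=|P\cap\sqrt tB^n|$.

\begin{lem}\label{rough}
For all symmetric convex sets $K$ and $L$,
\begin{equation}\label{rough1}
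\mu(K)\mu(L)\leq A^2\pi^{n/2}\int_Pe^{-\theta\min(|x|^2,\,n/4)}d\mu .
\end{equation}
If $1\leq t_1\leq n/12$ and $\mu(P\cap\sqrt{t_1}B^n)\geq e^{-t_1}\mu(P)$, then
\begin{equation}\label{rough2}
v(t)\leq(t/t_1)^{4t_1}\,v(t_1)\qquad(t\geq et_1).
\end{equation}
\end{lem}

\emph{Proof of Lemma \ref{rough}}:

The function $\chi(t)=h(\max(t,n/4))$ is non-increasing, and $\phi(t)\leq A\chi(t)e^{-t}$. Apply (F1) with $\lambda=1$ to $\mathbf 1_K\chi(|x|^2)$ and $\mathbf 1_L\chi(|x|^2)$. For $t\leq n/4$ we have $\chi^2e^{-t}\leq\phi e^{-\theta t}$ by (\ref{chord}). For $t\geq n/4$ we have $\chi^2e^{-t}\leq he^{-t}=\phi e^{-\theta n/4}$. This proves (\ref{rough1}).

By (\ref{chord}) and the hypothesis, $v(et_1)\leq e^{et_1}\mu(P)\leq e^{4t_1}v(t_1)$. Now (F2) gives (\ref{rough2}).
\fin

\begin{lem}\label{near}
There is an absolute constant $c_1>0$ with the following property. Suppose that $\theta\geq\theta_0$, that $0\leq\sigma\leq c_1\theta$, and that
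\[
\mu(K)\mu(L)\geq e^{-\sigma}Z_*\,\mu(P).
\]
Then $P$ is bounded and $\delta(1+\eta)\leq C(\sigma+n^{-4/15})/\theta$.
\end{lem}

\emph{Proof of Lemma \ref{near}}:

\emph{First step: a rough bound on the deficit.} Let $t_1=2\theta^{-1}\log n$. By (\ref{rough1}) and (\ref{zstar}),
\[
\mu(P\cap\sqrt{t_1}B^n)\geq(e^{-\sigma}z_*-n^{-2})\mu(P)\geq n^{-2}\mu(P),
\]
so (\ref{rough2}) applies. Let $K_1,L_1,P_1$ be the intersections of $K,L,P$ with $n^2B^n$, and put $D=n^{1/90}$. Since $v(t_1)\leq e^{t_1}\mu(P)$,
\begin{equation}\label{P1}
|P_1|\leq e^{17t_1\log n}\mu(P)\leq e^{D/2}\mu(P).
\end{equation}
The proportion of the sphere of radius $r$ which lies in $K$ does not increase with $r$. Together with $\phi(t)\leq Ae^{-t}$ and (\ref{chord}), this gives
\[
\frac{\mu(K\setminus K_1)}{\mu(K)}\leq\frac{\mu(\R^n\setminus n^2B^n)}{\mu(\R^n)}\leq\frac{A(2\pi)^{n/2}e^{-n^4/2}}{e^{-1}|B^n|}\leq\frac1n,
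\]
and likewise for $L$. From the positivity of the deficit, the hypothesis, (\ref{zstar}) and (\ref{P1}), we obtain
\[
A^2\pi^{n/2}|P_1|\geq AG_1(K_1)\cdot AG_1(L_1)\geq\mu(K_1)\mu(L_1)\geq e^{-D}A^2\pi^{n/2}|P_1| .
\]
So the pair $(K_1,L_1)$ has deficit at most $D$ at the scale $1$. Since $AG_1\geq\mu$ on each set, we also get $AG_1(K_1)\leq e^D\mu(K_1)$ and $AG_1(L_1)\leq e^D\mu(L_1)$.

\emph{Second step: removing the polynomial factor.} Apply Lemma \ref{split} to $(K_1,L_1)$ at the scale $1$. It gives subspaces $E,F$ with $H\leq CD^2$. Let
\[
K_2=\{x\in K_1:\dist(x,E)^2\leq n^{1/15}\},
\]
and define $L_2$ in the same way from $L_1$ and $F$. By (F3),
\[
\mu(K_1\setminus K_2)\leq AG_1(K_1)\cdot2e^{-cn^{1/30}/D}\leq\mu(K_1)/n,
\]
and likewise for $L_1$. Thus $\mu(K_2)\mu(L_2)\geq e^{-\sigma-C/n}Z_*\mu(P)$.

Apply Corollary \ref{pair} to $(K_2,L_2)$ with $\Lambda=1+\eta$. We have
\[
I_\beta(K_2,E)\leq\Lambda^{k/2}\exp\big((\Lambda-\beta)n^{1/15}\big)G_\Lambda(K_1),
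\]
and similarly for $L_2$. In view of (\ref{zstar}), both alternatives yield
\begin{equation}\label{step2}
\mu(P)\leq e^{\sigma_1}(\Lambda/\pi)^{n/2}G_\Lambda(K_1)G_\Lambda(L_1),\qquad\sigma_1=\sigma+Cn^{-4/15}.
\end{equation}

\emph{Third step: the intersection is small.} By (\ref{step2}) and (F1), $\mu(P)\leq e^{\sigma_1}G_\Lambda(P_1)\leq e^{\sigma_1}G_1(P_1)$. Let $d$ be the mean of $|x|^2$ for the density proportional to $\mathbf 1_{P_1}e^{-|x|^2}$. By (\ref{chord}), $\phi(t)\geq(1+\theta t)e^{-t}-ne^{-n/4}$ for all $t\geq0$. Integrating over $P_1$ and using (\ref{P1}),
\[
(1+\theta d)\,G_1(P_1)\leq(1+1/n)\,\mu(P).
\]
It follows that $d\leq C\sigma_1/\theta$. If $c_1$ is small, Lemma \ref{tilt} applies to $P_1$ with $E=\{0\}$ and $\lambda=s=1$. It shows that
\begin{equation}\label{step3}
|P_1|\leq e^{2d}G_1(P_1)\leq e^{2d+1/n}\mu(P),
\end{equation}
and that the Lebesgue mean of $|x|^2$ over $P_1$ is at most $2d\leq1$.

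For $y\in P_1$, the set $y/n+(1-1/n)P_1$ lies in $P_1$, has at least a quarter of its volume, and has barycentre $y/n$. Hence $|y|\leq2n<n^2$, and by convexity $P=P_1$. Now (\ref{step2}) and (\ref{step3}) give $\delta(1+\eta)\leq\sigma_1+2d+1/n$.
\fin

We can now prove Theorem \ref{main}. Put
\[
\sigma=\log\frac{Z_*\,\mu(P)}{\mu(K)\mu(L)} .
\]
By (\ref{upper}), (\ref{ratio}) and the normalisation $r_*^2=n/4$, we must show that $\sigma\geq\min(1/n,\theta m/4)$. So assume that $\sigma\leq1/n$.

Lemma \ref{near}, used with $1/n$ in place of $\sigma$, shows that $P$ is bounded and $\delta(1+\eta)\leq n^{-1/4}$. Corollary \ref{fine} then provides $\Lambda\geq cn^{1/20}$ and subspaces $E,F$. Insert (\ref{fineI}) in Corollary \ref{pair}. The first alternative gives $\mu(K)\mu(L)\leq Z_*|P|/2$, by (\ref{zstar}). Thus in both cases
\[
\mu(K)\mu(L)\leq Z_*|P|\exp\big(-(1-\eta)\Lambda^{-5}+C\Lambda^{-6}\big).
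\]
By (\ref{chord}), $\phi(t)\geq1-(1-\theta)t-t^2$ for all $t\geq0$. With (F3) this gives
\[
\mu(P)\geq|P|\big(1-(1-\theta)m-C_0m^2\big).
\]
Combining the last two inequalities with (\ref{finem}), we find
\[
\sigma\geq(1-\eta)\Lambda^{-5}-(1-\theta)m-C\Lambda^{-6}\geq\Big(\theta-\eta-\frac C\Lambda\Big)\Lambda^{-5}\geq\frac\theta2\Lambda^{-5}\geq\frac{\theta m}4 .
\]
This completes the proof of Theorem \ref{main}.
\fin

\section{A Proof of the Sharp Correlation Inequality on the Sphere}

\emph{Proof of Theorem \ref{sphere}}:

The vector $U$ has density proportional to $(1-|x|^2)^\alpha$ with $\alpha=(N-n-2)/2$. For this density $Z_j=\pi^{j/2}\Gamma(\alpha+1)/\Gamma(\alpha+1+j/2)$. So the second assertion follows from the first. By Theorem \ref{main} we may assume that $\theta<\theta_0$. Now $\theta$ can be arbitrarily small, so every error has to be proportional to $\theta$.

\emph{First step: the profile.} In the normalisation of Section 5, with $R=\alpha+n/4$, $y=n/(4\alpha)$ and $u=t-n/4$, we have
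\[
\phi(t)=(1-t/R)_+^\alpha,\qquad h(t)=e^u(1-u/\alpha)_+^\alpha,\qquad\theta=1-\frac{\log(1+y)}y .
\]
Thus $y$ is small and $2\theta\leq y\leq3\theta$. The number $b=(\log h)'(0)=y/(1+y)$ lies in $[\theta,3\theta]$. We shall use the elementary bounds
\begin{gather}
1-\frac{u^2}\alpha\leq h(t)\leq e^{-u^2/(3\alpha)},\qquad h'(t)\leq\frac{(n/4-t)_+}\alpha,\label{h1}\\
1+bt-\frac{t^2+t^3}\alpha\leq Ah(t)\leq e^{bt}.\label{h2}
\end{gather}
The upper bounds follow from $(\log h)'=-u/(\alpha-u)$. The lower bounds follow from $e^w(1-w)\geq1-w^2$ for $w\leq1$, from Bernoulli's inequality, and from the identity $Ah(t)=e^{bt}\big(e^{t/R}(1-t/R)_+\big)^\alpha$.

Put $\psi=1-h$. By (\ref{h1}), for each fixed integer $j\geq1$,
\begin{equation}\label{mom}
\E\,\psi(Q_k)^j\leq C_j\theta^j\qquad\text{whenever }|k-n/2|\leq C\sqrt n,
\end{equation}
where $C_j$ depends only on $j$ and $C$. In particular $z_*\geq1-C\theta$.

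Write $\av fK$ for the mean of $f(|x|^2)$ under the density proportional to $\mathbf 1_Ke^{-|x|^2}$, and let
\[
\rho=\log\frac{\pi^{n/2}G_1(P)}{G_1(K)G_1(L)} .
\]
By (F1), $\rho\geq0$. Suppose, for a contradiction, that $\mu(K)\mu(L)\geq Z_*\mu(P)$. This means that
\begin{equation}\label{viol}
\av hK\av hL\geq z_*\,e^\rho\,\av{Ah}P .
\end{equation}

\emph{Second step: the deficit is small.} By (\ref{rough1}),
\[
\int_P\big(1-e^{-\theta\min(|x|^2,\,n/4)}\big)d\mu\leq C\theta\,\mu(P).
\]
So at least half of the $\mu$-measure of $P$ lies in $\sqrt{t_1}B^n$, for an absolute constant $t_1\geq1$. By (\ref{rough2}), $v(t)\leq C(1+t)^Cv(t_1)$ for all $t$, and therefore $d:=\av tP\leq C$. From (\ref{h2}), (F3) and $1/\alpha\leq12b/n$ we get
\begin{equation}\label{AhP}
\av{Ah}P\geq1+bd\,(1-C/n).
\end{equation}
Then (\ref{viol}) gives $\rho\leq C\theta$ and $\av hK,\av hL\geq1-C\theta$.

Let $s=\theta_0/\theta>1$, and consider the auxiliary profile $\phi^\sharp(t)=(Ah(t))^se^{-t}$. It is log-concave, and it is non-increasing because $sb\leq1$. It is normalised as in Section 5, with $h^\sharp=h^s$, $A^\sharp=A^s$ and $\theta^\sharp=\theta_0$. We compare the terms of (\ref{viol}) with their counterparts for $\phi^\sharp$.
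\begin{itemize}
\item Jensen's inequality gives $\av{h^s}K\geq\av hK^s$, and likewise for $L$.
\item We have $h^s\leq1-s\psi+s^2\psi^2$ and $z_k^s\geq1-s\,\E\psi(Q_k)$. So (\ref{mom}) gives $z_*^\sharp\leq e^{C\theta_0^2}z_*^s$.
\item By (\ref{h2}), Lemma \ref{tilt} and (\ref{AhP}), $\av{(Ah)^s}P\leq e^{sbd+C\theta_0^2}\leq e^{C\theta_0^2}\av{Ah}P^s$.
\end{itemize}
Raising (\ref{viol}) to the power $s$ and using $s\rho\geq\rho$, we obtain
\[
\mu^\sharp(K)\mu^\sharp(L)\geq e^{-C\theta_0^2}Z_*^\sharp\,\mu^\sharp(P).
\]
By Lemma \ref{near}, $P$ is bounded and $\delta(1+\eta)\leq C\theta_0$. Take $\Lambda,E,F$ from Corollary \ref{fine}, and let $k=\dim E$. Then $\Lambda^{-5}\leq C\theta_0$, so $\Lambda$ tends to infinity with $n$. By Jensen's inequality and (\ref{finem}),
\begin{equation}\label{d1}
\delta(1)=\rho+\log\frac{|P|}{G_1(P)}\leq\rho+m\leq C\theta_0 .
\end{equation}

\emph{Third step: the dimensions are balanced.} We have
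\[
\mu^\sharp(K)\mu^\sharp(L)=A^{2s}\av{h^s}K\av{h^s}L\,\pi^{n/2}|P|\,e^{-\delta(1)}\geq(1-C\theta_0)A^{2s}\pi^{n/2}|P| .
\]
Compare this with Corollary \ref{pair} for $\mu^\sharp$ and with (\ref{fineI}). The alternative (\ref{alt1}) is impossible, and (\ref{alt2}) forces $z_k^\sharp\geq1-C\theta_0$. Suppose that $|k-n/2|=w\sqrt n$ with $w\geq4$. By Chebyshev's inequality, $|Q_k-n/4|\geq w\sqrt n/4$ with probability at least $1/2$. Then (\ref{h1}) gives $1-z_k^\sharp\geq\frac12(1-e^{-\theta_0w^2/6})$, so $w\leq C$. Hence $|k-n/2|\leq C\sqrt n$, and (\ref{mom}) holds for both $k$ and $n-k$.

\emph{Fourth step: contracting a small part of the measure.} Let $\varepsilon=\min(1,\theta\sqrt\Lambda)$, so that $\theta\leq\varepsilon\leq\theta\sqrt\Lambda$. Put $f=h$ if $\varepsilon=1$, and $f=1-\min(\psi/\varepsilon,1/2)$ otherwise. In both cases
\[
h\leq1-\varepsilon+\varepsilon f,\qquad f'(t)\leq\frac{(n/4-t)_+}{\varepsilon\alpha}\quad\text{almost everywhere}.
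\]
The function $f(t)e^{-t}$ is non-increasing. This is clear if $\varepsilon=1$, and otherwise $f'\leq3/\sqrt\Lambda\leq1/2\leq f$. Let $p_k=\E f(Q_k)$ and $\hat z_k=1-\varepsilon+\varepsilon p_k$, so that $1/2\leq p_k\leq\hat z_k$. By (\ref{mom}) with $j=13$,
\begin{equation}\label{zhat}
\hat z_k\leq z_k+C\theta\Lambda^{-6}.
\end{equation}
Indeed, $\hat z_k=z_k$ if $\varepsilon=1$, and otherwise $\hat z_k-z_k=\E(\psi(Q_k)-\varepsilon/2)_+\leq(2/\varepsilon)^{12}\,\E\psi(Q_k)^{13}$.

The bound on $f'$ gives
\[
\E f(Q_k+v)\leq p_k+\frac{C\sqrt n}{\varepsilon\alpha}\,v\leq p_ke^{\zeta v},\qquad\zeta=\frac{C\theta}{\varepsilon\sqrt n}\leq1 .
\]
We may therefore apply (\ref{whole}) with $\beta=1-\zeta$, both to $f$ and to the constant function $1$. Here $\tau\leq\Lambda^{-10}$. With
\[
\Delta_K=(1+4\Lambda^{-10})\,\frac{I_{1-\zeta}(K,E)}{G_1(K)},
\]
the two conclusions are $\av fK\leq p_k\Delta_K$ and $\Delta_K\geq1$. Hence
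\[
\av hK\leq1-\varepsilon+\varepsilon p_k\Delta_K\leq\hat z_k\,(1-\varepsilon+\varepsilon\Delta_K).
\]
The same holds for $(L,F)$, with $n-k$ in place of $k$. Since $\Delta_K,\Delta_L\geq1$, multiplying the two bounds gives
\begin{equation}\label{mix}
\av hK\av hL\leq\hat z_k\hat z_{n-k}\,(1-\varepsilon+\varepsilon\Delta_K\Delta_L).
\end{equation}

By (\ref{fineI}) and (\ref{d1}), $\Delta_K\Delta_L\leq e^{\rho+q}$, where
\[
q=m-(1-\zeta)\Lambda^{-5}+C\Lambda^{-6},\qquad|q|\leq C\Lambda^{-5}.
\]
As $\rho\geq0$, the last factor in (\ref{mix}) is at most $\exp(\rho+\varepsilon q+\varepsilon q^2)$. On the other side, (F3) gives $d\geq m-C_0m^2$, so $\log\av{Ah}P\geq\theta m/2$ by (\ref{AhP}). Insert these bounds and (\ref{zhat}) in (\ref{viol}). The terms $\log z_*$ and $\rho$ cancel, and we are left with
\[
\frac{\theta m}2\leq\varepsilon(m-\Lambda^{-5})+C\theta\Lambda^{-5}\big(n^{-1/2}+\Lambda^{-1/2}\big).
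\]
By (\ref{finem}) and $\varepsilon\geq\theta/2$, we have $\varepsilon(m-\Lambda^{-5})\leq\frac\theta2(m-\Lambda^{-5})+C\varepsilon\Lambda^{-9}$. Cancelling $\theta m/2$ and dividing by $\theta\Lambda^{-5}$, we obtain
\[
\frac12\leq C\big(n^{-1/2}+\Lambda^{-1/2}\big).
\]
This is false for large $n$. Hence $\mu(K)\mu(L)<Z_*\mu(P)$ for every pair, and Theorem \ref{sphere} follows from (\ref{ratio}) and (\ref{upper}).
\fin

\section{Epilogue}

\subsection{Two Further Examples}

Let $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$.
\begin{itemize}
\item Let the density be proportional to $e^{-|x|^p}$. For $0<p\leq2$ it is a Gaussian scale mixture, so $\kappa=1$ by \cite{ent}. If $n\geq n_0$ and $1-2/p\geq n^{-1/100}$, Theorem \ref{main} gives
\[
\kappa=\frac{\Gamma(1+\frac np)}{\Gamma(1+\frac kp)\,\Gamma(1+\frac lp)}\cdot\frac{\Gamma(1+\frac k2)\,\Gamma(1+\frac l2)}{\Gamma(1+\frac n2)} .
\]
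So for each fixed $p>0$ the constant is known in all large dimensions.
\item The standard Gaussian measure $\gamma_n$ conditioned on $rB^n$, with $r^2\leq n/2$, has $\theta=1-2r^2/n$. If $n\geq n_0$ and $\theta\geq n^{-1/100}$, then all symmetric convex sets $K,L\subset rB^n$ satisfy the sharp inequality
\[
\gamma_n(K)\gamma_n(L)\leq\gamma_k(rB^k)\,\gamma_l(rB^l)\,\gamma_n(K\cap L).
\]
Sets contained in a ball of radius $c\sqrt n$ are the case of the Gaussian correlation inequality treated in \cite{ssz}.
\end{itemize}

\subsection{What Remains Open}

Our proof needs $n$ to be large, because it uses the concentration of $Q_k$. In particular we have not proved (\ref{ball}) for $3\leq n<n_0$. General admissible measures with $\theta<n^{-1/100}$ are not covered either. Our theorems and the planar result of \cite{fmp} suggest the following statement.

\begin{conj}
For every radial probability measure on $\R^n$, the infimum defining $\kappa$ may be restricted to the pairs $\R^k\times aB^{n-k}$ and $bB^k\times\R^{n-k}$, with $0\leq k\leq n$ and $a,b>0$.
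\end{conj}

It would reduce the question of \cite{mem} to planar inequalities for orthogonal strips, one for each of the weights $|x|^{k-1}|y|^{n-k-1}g(r)$ with $1\leq k\leq n-1$.

\end{document}
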